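# A SHORT PROOF OF ORDER INDEPENDENCE OF THE ELIMINATION METHOD FOR SPARSE SOS REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** The elimination method EEM of Waki and Muramatsu deletes unnecessary monomials from a sum of squares (SOS) problem with polynomial constraints. They proved that every order of deletions leads to the smallest set of monomials which the method can reach. We prove this theorem by one short induction, for arbitrary real polynomials and any finite initial set of monomials. The induction shows that no run deletes an element of a set on which the method would stop. The monomials occurring in an SOS representation form such a set, so the same induction proves that the method loses no representation. We also give short proofs of their two theorems under sign conditions on extreme coefficients, and of their theorem that an elimination step for a feasible problem is a step of facial reduction.

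**Keywords:** Nonlinear programming, semidefinite programming, sums of squares, polynomial optimization, facial reduction algorithm

## 1. Introduction

A standard way to certify that a polynomial $f$ is nonnegative on $\{x\in\mathbb R^n\mid f_1(x)\ge0,\dots,f_m(x)\ge0\}$ is to find polynomials $g_{j,i}$ with

$$f=\sum_{j=1}^m f_j\sum_{i=1}^{k_j}g_{j,i}^2. \tag{1.1}$$

Once finitely many candidate monomials are fixed for each $j$, finding such a sum of squares (SOS) representation is a semidefinite programming (SDP) problem; see Lasserre [9] and Parrilo [11]. The number of candidates determines the size of the SDP problem, so it pays to discard useless ones beforehand.

Kojima *et al.* [8] gave an elimination method for the case $m=1$, $f_1=1$. Waki and Muramatsu [15] extended it to (1.1) and named the extension *EEM*. Related reductions were studied by Seiler *et al.* [13] for SOS problems, and by Permenter and Parrilo [12] and Zhu *et al.* [16] for general SDP problems.

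Several deletions may be available at an iteration of EEM. The main theorem on EEM, Theorem 3.3 in [15], says that the choice does not matter: the family $\Gamma$ of sets reachable by deletions has a smallest member, and every run returns it. The only proof of this theorem that we know in the literature is in Appendices B and C of [15]. It has three stages.

1. A deletion stays valid after intersection with a member of $\Gamma$ (Lemma C.1).
2. By induction, $\Gamma$ is closed under intersection, and so has a smallest member (Lemma B.4).
3. An argument by contradiction along a sequence of deletions identifies this member with the output (Theorem B.6).

The contribution of this paper is a simpler proof. We consider *stopping sets*, the sets from which nothing can be deleted, whether they are reachable or not. One induction shows that every stopping set inside the initial set lies in every reachable set. The output of a run is a set of both kinds, and the theorem follows. Stage 2 disappears, since the output itself serves as the smallest member. Stage 1 becomes immediate once a redundant condition is dropped from the deletion rule. The induction takes the place of stage 3, and it also describes the output without reference to the algorithm, as the largest stopping set inside the initial set.

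A second contribution is that stopping sets give short proofs of the other results on EEM stated in the body of [15]. These are the validity of the deletions (Lemma 2.3 there), two theorems under sign conditions (Theorems 5.2 and 5.6), and the relationship with facial reduction for feasible problems (Theorem 6.2). We use no result of [15] in our proofs.

The pattern of our induction is well known in other fields, and we claim only its use for EEM. Apt uses it for constraint propagation [1, Section 2] and for the elimination of strategies in games [2, Theorem 4.2]. A more general order independence theorem for finite games, proved through Newman's lemma, is in [3]; we do not need it. We borrow the term "stopping set" from Di *et al.* [6], where such sets play the same role for iterative erasure decoding. The fact that a deletion stays valid on a smaller set is the idea behind stages 1 and 3 above, and is due to [15].

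Section 2 states the deletion rule, and Section 3 proves the main theorem. Section 4 treats specific polynomial optimization problems (POPs), Section 5 treats facial reduction, and Section 6 contains concluding remarks. The appendices contain proofs which the main theorem does not need.

### 1.1. Notation and symbols

Let $\mathbb N$ be the set of nonnegative integers. For $\alpha\in\mathbb N^n$, we write $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ and $|\alpha|=\sum_i\alpha_i$. The coefficient of $x^\alpha$ in a polynomial $g$ is $(g)_\alpha$, and $(g)_\alpha=0$ for $\alpha\in\mathbb Z^n\setminus\mathbb N^n$. The support of $g$ is $\{\alpha\mid(g)_\alpha\ne0\}$. The supports of $f$ and $f_j$ are $F$ and $F_j$. Sums of sets of exponents are Minkowski sums.

We identify a tuple $G=(G_1,\dots,G_m)$ of finite subsets of $\mathbb N^n$ with the finite set $\{(j,\alpha)\mid\alpha\in G_j\}$. The letters $G$, $H$ and $S$ always denote such sets.

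## 2. On Our Problem and the Deletion Rule

### 2.1. Our problem

Fix real polynomials $f,f_1,\dots,f_m$. The *support* of a representation (1.1) is

$$S=\{(j,\alpha)\mid (g_{j,i})_\alpha\neq0\text{ for some }i\}.$$

Given a finite set $G^0$, we look for representations with $S\subseteq G^0$, and we wish to shrink $G^0$ without losing any of them. The initial set in [15] is

$$X_r:=\{(j,\alpha)\mid \deg(f_j)+2|\alpha|\le 2r\},$$

where $r$ is an integer with $r\ge\bar r:=\lceil\frac12\max\{\deg(f),\deg(f_1),\dots,\deg(f_m)\}\rceil$.

### 2.2. Deletions and stopping sets

For $\delta\in\mathbb N^n$, let
$$D_\delta:=\{(j,\alpha)\mid \alpha\in\mathbb N^n,\ \delta-2\alpha\in F_j\}.$$
This set does not depend on the current candidates.

**Definition 2.1** *An exponent $\delta\in\mathbb N^n$ is* admissible *for $G$ if*

- (a) *$\delta\notin F$,*
- (b) *$\delta-\alpha-\beta\notin F_j$ for all $j$ and all distinct $\alpha,\beta\in G_j$, and*
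- (c) *no two of the numbers $(f_j)_{\delta-2\alpha}$ with $(j,\alpha)\in G$ have strictly opposite signs.*

*If $\delta$ is admissible for $G$ and $G\cap D_\delta\ne\emptyset$, then the passage from $G$ to $G\setminus D_\delta$ is a* deletion. *A set which allows no deletion is a* stopping set.

**Remark 2.2** These are exactly the deletions of [15]. In the notation used there, (a) and (b) say that $\delta\notin F\cup\bigcup_jT_j$, (c) is the sign condition (2.6), and $G\cap D_\delta$ is $B(\delta)$. The rule in [15] also requires $\delta$ to belong to

$$A(G):=\bigcup_j(F_j+G_j+G_j).$$

This is automatic when there is some $(j,\alpha)\in G\cap D_\delta$, because $\delta=(\delta-2\alpha)+\alpha+\alpha$.

The next lemma connects stopping sets with (1.1).

**Lemma 2.3** *The support of every representation (1.1) is a stopping set.*

The proof is in Appendix A. It is the comparison of coefficients used in [5, 8, 15], applied to the support itself.

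**Example 2.4** Let $n=1$, $f=x^2$, $f_1=1$, $f_2=x$ and $G^0=X_2=(\{0,1,2\},\{0,1\})$. Then

$$D_0=\{(1,0)\},\quad D_1=\{(2,0)\},\quad D_2=\{(1,1)\},\quad D_3=\{(2,1)\},\quad D_4=\{(1,2)\}.$$

The exponents $0$ and $4$ are admissible for $G^0$. The exponent $2$ violates (a). The exponents $1=0+1$ and $3=1+2$ violate (b) with $j=1$.

## 3. Order Independence of EEM

In the terms of Section 2, the method of [15] reads as follows.

**Algorithm 3.1** (EEM)

**Input** *Polynomials $f,f_1,\dots,f_m$ and a finite set $G^0$.*

**Step 1** *Put $G:=G^0$.*

**Step 2** *If $G$ is a stopping set, return $G$.*

**Step 3** *Apply any one deletion to $G$, and repeat from Step 2.*

**Definition 3.2** *$\Gamma(G^0)$ is the family of sets obtained from $G^0$ by zero or more deletions.*

By Remark 2.2, for $G^0=X_r$ this is the family $\Gamma(G^0,P)$ of [15]. Hence part (i) below contains Theorem 3.3 of [15].

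**Theorem 3.3** *Let $f,f_1,\dots,f_m$ be real polynomials and let $G^0$ be finite. Every run of EEM terminates, and its output $G^*$ is*

- (i) *the smallest member of $\Gamma(G^0)$ under inclusion, and*
- (ii) *the largest stopping set contained in $G^0$.*

*In particular, all runs have the same output.*

*Proof:* Each deletion removes at least one element, so a run terminates. Its output $G^*$ is a stopping set and belongs to $\Gamma(G^0)$.

Consider a deletion from $G$ to $G\setminus D_\delta$ and a stopping set $H\subseteq G$. Condition (a) does not involve $G$, and (b) and (c) only forbid certain pairs of elements of $G$. So $\delta$ is admissible for the subset $H$ as well. Since $H$ allows no deletion, $H\cap D_\delta=\emptyset$, that is, $H\subseteq G\setminus D_\delta$. By induction on the number of deletions,

$$H\subseteq G\quad\text{for every stopping set }H\subseteq G^0\text{ and every }G\in\Gamma(G^0). \tag{3.1}$$

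Taking $H=G^*$ gives (i), and taking $G=G^*$ gives (ii). $\square$

The statement in [15] assumes that $f$ has an SOS representation. The proof shows that this assumption is unnecessary.

By Lemma 2.3, we may also take $H$ in (3.1) to be the support of a representation. This gives the validity of the deletions, which is Lemma 2.3 of [15].

**Corollary 3.4** *If the support of a representation (1.1) lies in $G^0$, then it lies in every member of $\Gamma(G^0)$, and in particular in $G^*$.*

**Example 3.5** (Continuation of Example 2.4) The element $(1,1)$ is never deleted, because $2\in F$. The exponent $1$ becomes admissible once $D_0$ is deleted, and $3$ becomes admissible once $D_4$ is deleted. So EEM has six runs, one for each ordering of $0,1,3,4$ in which $0$ precedes $1$ and $4$ precedes $3$. All of them return $G^*=(\{1\},\emptyset)$, the support of the representation $f=f_1\cdot x^2$.

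## 4. An Application of Stopping Sets to Specific POPs

In this section, the polynomials $f_j$ are nonzero. We add $f_0=1$, so that $j$ runs over $0,1,\dots,m$ in all preceding definitions.

Let $\preceq$ be a total order on $\mathbb N^n$ such that $\alpha\preceq\beta$ implies $\alpha+\gamma\preceq\beta+\gamma$. Let $\gamma_j$ be the largest element of $F_j$ in this order. We will use the graded lexicographic order, which compares $|\alpha|$ first and breaks ties lexicographically, and also its opposite.

**Assumption 4.1** *The coefficients $(f_j)_{\gamma_j}$ and $(f_k)_{\gamma_k}$ have the same sign whenever $\gamma_j\equiv\gamma_k\pmod 2$.*

For these two orders, this is the sign condition in Assumptions 5.1 and 5.5 of [15], respectively. It is also Netzer's criterion for the absence of cancellation among leading terms in a quadratic module [10, Section 5]. The next lemma adapts that argument to stopping sets.

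**Lemma 4.2** *Under Assumption 4.1, every nonempty stopping set $H$ satisfies*
$$\max\{\gamma_j+2\alpha\mid(j,\alpha)\in H\}\in F.$$

Consider the POP $\inf\{f(x)\mid f_j(x)\ge0\ (j=1,\dots,m)\}$. Its SOS relaxation of order $r\ge\bar r$ has the value

$$\rho_r^*:=\sup\{\rho\in\mathbb R\mid f-\rho\text{ has a representation with support in }X_r\}.$$

The following two theorems are Theorems 5.2 and 5.6 of [15]. As noted there, the second extends Proposition 4 of de Klerk *et al.* [7].

**Theorem 4.3** *If Assumption 4.1 holds for the graded lexicographic order, then $\rho_r^*=\rho_{\bar r}^*$ for all $r\ge\bar r$.*

**Theorem 4.4** *Suppose that Assumption 4.1 holds for the opposite of the graded lexicographic order, that $f$ is homogeneous of degree $2r$, and that none of $f_1,\dots,f_m$ is homogeneous. If $f$ has a representation with support in $X_r$, then $f$ is a sum of squares of polynomials of degree at most $r$.*

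The three proofs are in Appendix B.

## 5. EEM as a Partial Facial Reduction

For $\alpha\in\mathbb N^n$, let $E_\alpha[G]$ be the block diagonal matrix indexed by $G$ whose $j$th block is $\big((f_j)_{\alpha-\beta-\gamma}\big)_{\beta,\gamma\in G_j}$. Suppose that $F\subseteq A(G)$. Writing each sum of squares in (1.1) by its Gram matrix turns the search for a representation with support in $G$ into

$$\mathrm{SDP}(G):\qquad\text{find a positive semidefinite }V\text{ with }E_\alpha[G]\bullet V=(f)_\alpha\quad(\alpha\in A(G)).$$

Here $V$ has the same block structure, and $\bullet$ is the trace inner product.

Facial reduction is due to Borwein and Wolkowicz [4]. We use the version FRA-SDP of [14], as described in [15]. A reducing iteration for $\mathrm{SDP}(G)$ starts from a nonzero pair $(y,W)$ with

$$\sum_{\alpha\in A(G)}(f)_\alpha y_\alpha=0,\qquad W=-\sum_{\alpha\in A(G)}y_\alpha E_\alpha[G]\ \text{ positive semidefinite}. \tag{5.1}$$

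It chooses a nonsingular matrix $Z=(L,R)$ with $W=RR^T$. It then replaces each constraint matrix $E$ by the leading block of $Z^{-1}EZ^{-T}$ which corresponds to $L$. The next theorem is Theorem 6.2 of [15], with the same certificate $(y,W)$.

**Theorem 5.1** *Suppose that $f$ has a representation with support in $G$. Let $\delta\in A(G)$ be admissible for $G$, and put $H=G\setminus D_\delta$. Choose $s\in\{1,-1\}$ so that $s\,(f_j)_{\delta-2\alpha}\ge0$ for all $(j,\alpha)\in G$. Then*
$$y_\delta=-s,\qquad y_\alpha=0\ \ (\alpha\ne\delta),\qquad W=sE_\delta[G]$$
*solve (5.1). For a suitable $Z$, the iteration turns $\mathrm{SDP}(G)$ into $\mathrm{SDP}(H)$, apart from equations $0=0$.*

*Proof:* Condition (a) gives the first equation of (5.1). By (b) and (c), $W$ is a nonnegative diagonal matrix, and its positive entries are indexed by $G\cap D_\delta$. With the unit vectors $e_a$, take $L=(e_a)_{a\in H}$ and $R=(\sqrt{W_{aa}}\,e_a)_{a\in G\cap D_\delta}$. When $H$ is listed first, $Z$ is diagonal and equals the identity on $H$. So the iteration replaces $E_\alpha[G]$ by $E_\alpha[H]$.

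By Corollary 3.4 with $G^0=G$, the given representation has its support in $H$, and thus $F\subseteq A(H)$. For $\alpha\notin A(H)$ we therefore have $E_\alpha[H]=O$ and $(f)_\alpha=0$. The other equations are those of $\mathrm{SDP}(H)$. $\square$

## 6. Concluding Remarks

The inclusion (3.1) gives both the order independence and the validity of EEM. Its proof uses two properties of the rule: admissibility passes to subsets, and $D_\delta$ does not depend on the current set.

Other rules have the same two properties. Sieve-SDP [16] deletes the rows and columns of a positive definite matrix $D$ when a constraint with right-hand side zero has the matrix $\pm\operatorname{diag}(D,O)$, up to a permutation. A principal submatrix of such a matrix has the same form, possibly with $D$ empty, and the deleted indices are those with a nonzero diagonal entry. So the proof of Theorem 3.3 also shows that exhausting these particular steps gives a result independent of their order.

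## A. A Proof of Lemma 2.3

Let $S$ be the support of (1.1), and let $\delta$ be admissible for $S$. The coefficients of $x^\delta$ in (1.1) give

$$(f)_\delta=\sum_j\sum_{\alpha,\beta\in S_j}(f_j)_{\delta-\alpha-\beta}\sum_i(g_{j,i})_\alpha(g_{j,i})_\beta .$$

The left side vanishes by (a), and the terms with $\alpha\neq\beta$ vanish by (b). Hence

$$0=\sum_{(j,\alpha)\in S\cap D_\delta}(f_j)_{\delta-2\alpha}\sum_i(g_{j,i})_\alpha^2 .$$

Each term of the outer sum is nonzero by the definitions of $S$ and $D_\delta$, and all terms have the same sign by (c). So $S\cap D_\delta=\emptyset$, and $S$ allows no deletion. $\square$

## B. Proofs of Lemma 4.2, Theorem 4.3 and Theorem 4.4

*Proof of Lemma 4.2:* Let $\delta$ be the maximum. Then $H\cap D_\delta\ne\emptyset$, so $\delta$ is not admissible for the stopping set $H$. It suffices to verify (b) and (c), because then (a) must fail.

Suppose that $\delta=\gamma+\alpha+\beta$ with $\gamma\in F_j$ and $\alpha,\beta\in H_j$. We may assume $\beta\preceq\alpha$. Then

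$$\delta=\gamma+\alpha+\beta\preceq\gamma_j+\alpha+\beta\preceq\gamma_j+2\alpha\preceq\delta,$$

so $\gamma=\gamma_j$ and $\beta=\alpha$. This proves (b). It also shows that every nonzero number in (c) equals $(f_j)_{\gamma_j}$ for some $j$ with $\gamma_j\equiv\delta\pmod2$. Assumption 4.1 now gives (c). $\square$

*Proof of Theorem 4.3:* Let $(j,\alpha)$ lie in the support of a representation of $f-\rho$. By Lemmas 2.3 and 4.2, applied to $f-\rho$, we have $\gamma_j+2\alpha\preceq\delta$ for some $\delta$ in the support of $f-\rho$. Hence

$$\deg(f_j)+2|\alpha|=|\gamma_j+2\alpha|\le|\delta|\le2\bar r .$$

So every representation of $f-\rho$ has its support in $X_{\bar r}$, and the same values of $\rho$ are feasible for all $r\ge\bar r$. $\square$

*Proof of Theorem 4.4:* Let $(j,\alpha)$ lie in the support of the given representation. By Lemmas 2.3 and 4.2, $\gamma_j+2\alpha\preceq\delta$ for some $\delta\in F$. Since the order is now the opposite one and $(j,\alpha)\in X_r$,

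$$|\gamma_j|+2|\alpha|\ge|\delta|=2r\ge\deg(f_j)+2|\alpha| .$$

Here $|\gamma_j|$ is the lowest degree of a term of $f_j$. So $f_j$ is homogeneous, which forces $j=0$. Therefore $f=\sum_ig_{0,i}^2$, where each $g_{0,i}$ has degree at most $r$. $\square$

## References

[1] K.R. Apt: The role of commutativity in constraint propagation algorithms. *ACM Transactions on Programming Languages and Systems*, **22** (2000), 1002–1036. arXiv:cs/0012010.

[2] K.R. Apt: Order independence and rationalizability. In *Proceedings of the 10th Conference on Theoretical Aspects of Rationality and Knowledge* (2005), 22–38. arXiv:cs/0509063.

[3] K.R. Apt: Direct proofs of order independence. arXiv:1004.4727 (2010).

[4] J.M. Borwein and H. Wolkowicz: Facial reduction for a cone-convex programming problem. *Journal of the Australian Mathematical Society*, **30** (1981), 369–380.

[5] M.D. Choi, T.Y. Lam, and B. Reznick: Sums of squares of real polynomials. *Proceedings of Symposia in Pure Mathematics*, **58** (1995), 103–126.

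[6] C. Di, D. Proietti, I.E. Telatar, T.J. Richardson, and R.L. Urbanke: Finite-length analysis of low-density parity-check codes on the binary erasure channel. *IEEE Transactions on Information Theory*, **48** (2002), 1570–1579.

[7] E. de Klerk, M. Laurent, and P.A. Parrilo: On the equivalence of algebraic approaches to the minimization of forms on the simplex. In D. Henrion and A. Garulli (eds.): *Positive Polynomials in Control* (Springer, 2005), 121–132.

[8] M. Kojima, S. Kim, and H. Waki: Sparsity in sums of squares of polynomials. *Mathematical Programming*, **103** (2005), 45–62.

[9] J.B. Lasserre: Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, **11** (2001), 796–817.

[10] T. Netzer: Stability of quadratic modules. arXiv:0807.4403 (2008).

[11] P.A. Parrilo: Semidefinite programming relaxations for semialgebraic problems. *Mathematical Programming*, **96** (2003), 293–320.

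[12] F. Permenter and P.A. Parrilo: Partial facial reduction: simplified, equivalent SDPs via approximations of the PSD cone. arXiv:1408.4685 (2014).

[13] P. Seiler, Q. Zheng, and G. Balas: Simplification methods for sum-of-squares programs. arXiv:1303.0714 (2013).

[14] H. Waki and M. Muramatsu: Facial reduction algorithms for conic optimization problems. Technical report, The University of Electro-Communications (2009).

[15] H. Waki and M. Muramatsu: An extension of the elimination method for a sparse SOS polynomial. *Journal of the Operations Research Society of Japan*, **54** (2011), 161–190.

[16] Y. Zhu, G. Pataki, and Q. Tran-Dinh: Sieve-SDP: a simple facial reduction algorithm to preprocess semidefinite programs. arXiv:1710.08954 (2017).
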